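# Minimal Causal Variables Revisited: A Correction and a Short Proof of the CITRIS Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering causal factors from temporal sequences with known intervention targets is a basic problem of causal representation learning. The main theorem of CITRIS (Lippe et al., 2022) says that a maximum likelihood model whose unassigned latents carry maximal information recovers the minimal causal variables. We show that this statement is false as printed: in a system with 20 states and independent interventions, every such model violates it. We then give a short proof of its full conclusion under either of two hypotheses. The first is used tacitly in the original proof, and it is necessary up to recoding the unassigned latents. The second concerns only the causal system and leaves the encoder unrestricted. The proof covers multidimensional factors and soft interventions, and it treats independent and confounded interventions together.

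## 1. Introduction

Causal representation learning seeks the causal factors behind high-dimensional observations. Lippe et al. (2022) study this problem for temporal intervened sequences (TRIS), where the learner knows which factors were intervened on at each step. An intervention may affect only part of a factor, so they aim to recover that part, the *minimal causal variable*. Their model has one block of latents per intervention target and one block for everything else. Their Theorem 3.3 asserts that maximizing first the likelihood, and then the information in the extra block, places each minimal causal variable in its own block.

The original proof compares models that cut the true factors into pieces and distribute the pieces among the blocks. An invertible encoder need not have this form, and other encoders can score strictly better. We therefore do not prove the printed statement, which is false. We prove its conclusion under an additional hypothesis, and show that this hypothesis cannot be weakened except in how the extra block is coded.

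The proof rests on one observation: *if two intervention regimes agree on target $j$, then block $j$ has the same law in both.* From it we deduce that block $i$ contains the variant part of some split of factor $i$. One chain of inequalities then shows that the split is minimal and that the block contains nothing else.

This paper makes three contributions:

- It gives two counterexamples to the printed theorem, one finite and one Gaussian.
- It proves the corrected theorem without Jacobians, derivatives of densities, or a case analysis of intervention patterns.
- It gives a condition on the system alone under which the conclusion holds for all encoders, and verifies it in standard settings.

## 2. Preliminaries and Causal Assumptions

Fix a time step of the stationary process. Write $U=X^t$ for the past, $X=X^{t+1}$ for the observation, $C_1,\dots,C_K$ for the causal factors at time $t+1$, and $I\in\{0,1\}^K$ for their intervention targets. We treat the observation noise as a further factor $C_0$ with $I_0=0$. Then $X=h(C_0,\dots,C_K)$ for a bijection $h$, and

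$$p(c\mid u,a)=\prod_{i=0}^K p_i(c_i\mid u,a_i). \tag{1}$$

Here $a$ ranges over the *regimes*, the values that $I$ takes with positive probability. As in the TRIS graph, $I$ is independent of $U$, but its coordinates may depend on each other.

Factors may be discrete, continuous or multidimensional. We take the densities in (1) to be positive, the full-support convention of Lippe et al. (2023a). All conditional laws of $X$ then have the same null sets. Section 3.4 comments on dropping this convention.

A *variable* is a measurable function of $X$. We write $Y\preceq Y'$ if $Y$ is almost surely a function of $Y'$, and $Y\simeq Y'$ if each is a function of the other. The word "conditional" refers to conditioning on $(U,I)$ unless stated otherwise.

**Information content.** Let $H(Y)$ denote the conditional information content of $Y$. We use two properties.

- **(H1)** $H$ is additive over conditionally independent variables.
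- **(H2)** If $Y\preceq Y'$, then $H(Y)\le H(Y')$, with equality if and only if $Y\simeq Y'$.

For discrete systems of finite entropy, $H(Y)$ is the Shannon entropy $H(Y\mid U,I)$, and both properties follow from the chain rule and positivity. For continuous systems, Lippe et al. use the limiting density of discrete points without fixing its reference measures. Appendix A.1 gives a precise version and verifies both properties for it. Our theorem holds for any $H$ that has them.

## 3. Identifiability of Minimal Causal Variables

We first recall the original claim and show that it fails. We then introduce the two hypotheses and state the corrected theorem.

### 3.1 The Original Claim

A *split* of $C_i$ is a pair $(V_i,N_i)\simeq C_i$ of conditionally independent variables such that the conditional law of $N_i$ does not depend on the regime. We call $V_i$ the *variant part*. The trivial split, with $V_i=C_i$ and $N_i$ constant, always exists. A split is *minimal* if it maximizes $H(N_i)$, or equivalently, by (H1), if it minimizes $H(V_i)$. Its variant part is then a *minimal causal variable*.

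A *model* is an invertible encoding $Z=(Z_0,\dots,Z_K)\simeq X$ together with a prior $\prod_{j=0}^K q_j(z_j\mid u,a_j)$. The block $Z_j$ is $z^{t+1}_{\psi_j}$ in the original notation, and conditioning on $z^t$ is the same as conditioning on $U$. As in the original proof, the data, the model capacity and the latent dimension are unlimited.

A model is *exact* if its prior is the true conditional law of $Z$. It is *optimal* if it maximizes the likelihood and, subject to that, maximizes $H(Z_0)$.

Theorem 3.3 of Lippe et al. (2022) claims that in an optimal model each $Z_i$ with $i\ge1$ represents the minimal causal variable of $C_i$, and $Z_0$ represents the rest, provided that

$$C_i\not\perp I_i\mid U,I_j\qquad\text{for all } i\ge 1,\ j\ne i. \tag{T}$$

Condition (T) prevents $I_i$ from being a function of $I_j$. It therefore implies:

$$\text{for all } i\ge1,\ j\neq i,\text{ there are regimes } a,b \text{ with } a_i\ne b_i \text{ and } a_j=b_j. \tag{D}$$

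### 3.2 Necessity of a Further Condition

**Proposition 3.1.** *Condition (T) does not imply the claimed conclusion.*

1. *There is a system with 20 states and independent interventions that satisfies (T), in which every optimal model has a block $Z_i$ of smaller entropy than the minimal causal variable of $C_i$.*
2. *There is a system of three scalar linear Gaussian factors that satisfies (T), in which some optimal model has a block $Z_i$ that is not equivalent to the minimal causal variable of $C_i$.*

The proof is in Appendix A.6. Part 1 involves only Shannon entropy, and it also excludes weaker readings of the claim. A block of smaller entropy cannot determine the minimal causal variable, nor have the same conditional law up to relabeling.

### 3.3 Aligned Models and Visible Splits

Step 2 of the original proof (Appendices B.4.2 and B.4.3 there) regards each latent as belonging to a true factor and asks only which block receives it. The following definition makes this assumption explicit.

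**Definition 3.2.** A model is *aligned* if for every $i\ge1$ there are variables $W_{ij}\preceq Z_j$, possibly constant, such that $C_i\simeq(W_{i0},\dots,W_{iK})$.

Alignment does not prescribe how a factor is cut or where its pieces go. It is, however, a condition on the learned model. To obtain a condition on the system, consider the likelihood ratio between two regimes as a function of the past:

$$L_{ab}(x)=\Big(u\mapsto \frac{p(x\mid u,a)}{p(x\mid u,b)}\Big).$$

Thus $L_{ab}=L_{ab}(X)$ is a function-valued variable.

**Definition 3.3.** A split $(V_i,N_i)$ is *visible* if, for every $j\in\{0,\dots,K\}\setminus\{i\}$, the variable $V_i$ is a function of the ratios $L_{ab}$ with $a_j=b_j$.

Condition (T) says that, with $I_j$ held fixed, the interventions reveal something about $C_i$. Visibility says that they reveal all of $V_i$. Section 5 gives examples.

### 3.4 Learning Minimal Causal Variables

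**Theorem 3.4.** *Assume (D), which follows from (T), and let $Z$ be an optimal model. Suppose that either*

- *(a) the model is aligned, or*
- *(b) each of $C_1,\dots,C_K$ has a visible split.*

*Then there are minimal splits $(V_i,N_i)$ with $Z_i\simeq V_i$ for all $i\ge1$. The block $Z_0$ holds the remaining information: with $V=(V_1,\dots,V_K)$,*

$$X\simeq(Z_0,V),\qquad Z_0\perp (V,I)\mid U,\qquad H(Z_0)=H(C_0)+\sum_{i\ge1}H(N_i). \tag{2}$$

*Conversely, an optimal model that satisfies this conclusion becomes an aligned optimal model when $Z_0$ is replaced by $(C_0,N_1,\dots,N_K)$.*

The proof is in Appendices A.3–A.5. By the converse, case (a) covers every instance in which the printed conclusion is true, up to the coding of $Z_0$. That coding cannot be fixed in general. If $C_0$ is a fair bit and $V_1$ is binary, then $C_0\oplus V_1$ serves as well as $C_0$.

**When only some factors satisfy (T).** Merge factors whose targets are equal or complementary, and absorb factors with constant targets into $C_0$, which (1) allows to depend on the past. Merge the blocks in the same way. The merged system satisfies (D).

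The merged model is still optimal. Indeed, merging does not decrease $H(Z_0)$, and any exact model of the merged system is an exact model of the original one with some blocks left constant. A factor satisfying (T) is merged with nothing, so the theorem identifies it whenever (a) or (b) holds after merging.

**Without full support.** For discrete systems, case (a) uses positivity only in the equality case of (H2). Without it, the same proof shows that $Z_i$ determines a minimal causal variable $V_i$ and is determined by $(V_i,U,I)$.

## 4. Related Work

The setting, the notion of a split, the objective and the three-step outline of the proof are due to Lippe et al. (2022). Their second step uses entropy inequalities, with two cases for independent interventions and three for confounded ones. Case (a) of Lemma A.3 replaces that analysis by one comparison of two regimes. Their extension to instantaneous effects (Lippe et al., 2023a) adds the assumption that the dynamics and interventions break all distributional symmetries, which anticipates the need for a further hypothesis. Yao et al. (2025) place CITRIS in a general invariance framework. They assume that any smooth function depending on a non-invariant coordinate loses the invariance. We know of no earlier explicit counterexample to the printed theorem.

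A second line of work compares densities across environments so that the Jacobian cancels. This device is standard in nonlinear ICA (Hyvärinen et al., 2019; Khemakhem et al., 2020), and we borrow it in case (b). Lachapelle et al. (2026) and Lippe et al. (2023b) combine it with variability conditions on derivatives to identify scalar factors under unknown targets. Acartürk et al. (2026) identify the intervened variables as one block under a rank condition on score differences. Visibility is a derivative-free relative of these conditions. Isolating a factor by intersecting identified blocks is also a known idea (Lachapelle et al., 2026; Yao et al., 2025).

That likelihood ratios carry exactly the information about a parameter is the classical theory of sufficiency (Halmos & Savage, 1949; Bahadur, 1954). Our finite counterexample uses the non-unique factorization of Nakayama & Hashimoto (1950). The Gaussian one uses orthogonal invariance, as Proposition 3.1 of Lippe et al. (2022) does for designs that violate (T).

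## 5. Examples

We now check visibility in standard settings. Let $\rho_i$ be the function-valued variable $u\mapsto p_i(C_i\mid u,1)/p_i(C_i\mid u,0)$. By (1),

$$L_{ab}=\prod_{i\ge1}\rho_i^{\,a_i-b_i}.$$

For every split we have $\rho_i\preceq V_i$, because the density of $N_i$ cancels in the ratio.

### 5.1 Independent and Single-Target Interventions

Suppose that two regimes differ only in coordinate $i$. This holds for independent non-constant targets, and for single-target interventions with observational data. The ratio between these regimes is $\rho_i$, so a split is visible as soon as $V_i\simeq\rho_i$.

This is a precise form of the informal description in Lippe et al. (2022), according to which the variant part holds nothing but intervention-dependent information. For these designs, the printed theorem is therefore correct whenever each factor has such a split.

### 5.2 Confounded Interventions

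Assume only (D). The splits are visible if $\rho(v)=\prod_k\rho_k(v_k)$ is an injective function of $v=(v_1,\dots,v_K)$.

To see this, fix $i$ and $j$, take $a,b$ from (D), and suppose that $L_{ab}(v)=L_{ab}(v')$. Define

$$(w_k,w'_k)=\begin{cases}(v_k,v'_k)&\text{if } a_k>b_k,\\ (v'_k,v_k)&\text{if } a_k<b_k,\\ (v_k,v_k)&\text{if } a_k=b_k.\end{cases}$$

Then $\rho(w)/\rho(w')=L_{ab}(v)/L_{ab}(v')=1$, so $w=w'$. Hence $L_{ab}$ is an injective function of the coordinates $v_k$ with $a_k\neq b_k$, which include $v_i$. An injective Borel map between standard Borel spaces has a Borel inverse on its image (Kechris, 1995, Section 15). Thus $V_i\preceq L_{ab}$.

**Perfect interventions on Gaussian dynamics.** Let $(C_1,\dots,C_K)$ have observational law $\mathcal N(f(u),\Sigma)$, with $\Sigma$ block diagonal. Let an intervention redraw $C_i$ from a fixed positive density. For the trivial splits,

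$$\log\rho(c)(u)-\log\rho(c')(u)=\kappa(c,c')-(c-c')^\top\Sigma^{-1}f(u),$$

where $\kappa$ does not depend on $u$. So $\rho$ is injective unless $f(U)$ lies almost surely in an affine hyperplane.

**Finite systems.** For $c\ne c'$, the equation $\rho(c)=\rho(c')$ imposes a nontrivial polynomial constraint on the transition probabilities. The trivial splits are therefore visible for almost all parameter values. In finite systems, both nontrivial splits and failures of the printed theorem are non-generic.

## 6. Conclusion

The CITRIS objective does not identify minimal causal variables under the target condition alone. It does so for aligned models, and for arbitrary models of systems with visible splits. In both cases, exactness puts a variant part into each block, and maximizing the information in the extra block removes everything else.

---

## Appendix A. Proofs

### A.1 Preliminaries

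This subsection fixes conventions for continuous variables. It can be skipped for discrete systems.

**Densities.** All spaces are standard Borel. Given an exact model, fix one conditional law $\lambda$ of $X$ under which the blocks are independent. Every conditional law is equivalent to $\lambda$. We may therefore take $q_j$ to be a positive, jointly measurable density with respect to the law of $Z_j$ under $\lambda$. The conditional density of $X$ with respect to $\lambda$ is then $\prod_j q_j(z_j\mid u,a_j)$.

The functions $L_{ab}(x)$ are taken modulo null sets of $U$, with the topology of convergence in probability. By Fubini's theorem, an identity that holds for almost every $(u,x)$ gives an identity of these functions for almost every $x$.

**Limiting density of discrete points.** Lippe et al. discard the divergent term of this quantity. With probability reference measures, what remains is minus a Kullback–Leibler divergence. A constant variable maximizes it, so the trivial split would always be minimal. We therefore keep the divergent term, which at $n$ points per coordinate is $\dim(Y)\log n$.

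Precisely, let all spaces be smooth manifolds of pure dimension with finitely many components, and let densities be positive with respect to volume. Let $h$, the encoders, the splits and the decompositions in Definition 3.2 be diffeomorphisms with the corresponding products. Every variable $Y$ to which we apply $H$ is then the first coordinate of a diffeomorphism $\mathcal X\cong\mathcal Y\times\mathcal R$. Define

$$H(Y)=\big(\dim\mathcal Y,\ \text{conditional Shannon entropy of the component containing }Y\big),$$

with pairs added coordinatewise and ordered lexicographically. This covers finite, continuous and mixed factors.

**Lemma A.1.** *This $H$ satisfies (H1) and (H2).*

*Proof.* Dimensions add, and so do entropies of conditionally independent components. This gives (H1).

For (H2), let $Y=f(Y')$ almost surely, where $\mathcal X\cong\mathcal Y\times\mathcal R\cong\mathcal Y'\times\mathcal R'$. By continuity, $Y$ does not depend on the $\mathcal R'$ coordinate. So we may take $f$ to be smooth, and it is a surjective submersion because $Y$ is one. Hence neither coordinate of $H(Y)$ exceeds that of $H(Y')$. In particular, $Y\simeq Y'$ gives equality.

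Conversely, suppose that $H(Y)=H(Y')$. Equal dimensions make the fibers of $f$ discrete. Equal entropies give $\mathcal Y$ and $\mathcal Y'$ the same number of components, so $\mathcal R$ and $\mathcal R'$ also have the same number. Since $\mathcal R\cong\{Y=y\}\cong f^{-1}(y)\times\mathcal R'$, each fiber is a single point. Thus $f$ is a diffeomorphism. ∎

When $\mathcal X$ is connected, equal dimensions already force $Y\simeq Y'$ in this argument. The second coordinate may then be replaced by any finite term that is additive and invariant under recoding.

### A.2 Proof Outline

1. Optimal models are the exact models that minimize $\sum_{i\ge1}H(Z_i)$ (Appendix A.3).
2. Under (a) or (b), each block of an exact model determines a variant part of its factor (Appendix A.4).
3. Comparing with the models built from splits gives the theorem (Appendix A.5).

### A.3 Step 1: Characterizing the Optimal Models

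**Lemma A.2.** *For any splits $(V_i,N_i)$, the encoding*

$$\big((C_0,N_1,\dots,N_K),\,V_1,\dots,V_K\big) \tag{3}$$

*gives an exact model. A model is optimal if and only if it is exact and minimizes $\sum_{i\ge1}H(Z_i)$ among exact models.*

*Proof.* By (1) and the definition of a split, the blocks of (3) are conditionally independent, and the law of block $j$ depends on the regime only through $a_j$. So their true law is an admissible prior.

Maximizing the likelihood means minimizing the expected Kullback–Leibler divergence from the true conditional law. This divergence vanishes exactly for exact models, and these exist by (3). For an exact model, (H1) gives

$$H(Z_0)=H(X)-\sum_{i\ge1}H(Z_i). \tag{4}$$

The second claim follows. ∎

### A.4 Step 2: Each Block Determines a Variant Part

**Lemma A.3.** *Let $Z$ be exact, and assume (D) together with (a) or (b). Then each $C_i$ with $i\ge1$ has a split with $V_i\preceq Z_i$.*

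*Proof under (a).* Fix $j\ne i$. Since $W_{ij}\preceq C_i$, its conditional law depends on the regime only through the $i$-th target. Take regimes $a,b$ with $a_i\ne b_i$ and $a_j=b_j$. Since $W_{ij}\preceq Z_j$, its law is the same under $a$ and $b$. The $i$-th target has only two values, so this law does not depend on the regime at all.

The pieces $W_{i0},\dots,W_{iK}$ are conditionally independent, because they are functions of different blocks. Hence $V_i=W_{ii}$ and $N_i=(W_{ij})_{j\ne i}$ form a split. ∎

*Proof under (b).* Take a visible split $(V_i,N_i)$. By exactness,

$$L_{ab}(u)=\prod_{k=0}^K\frac{q_k(Z_k\mid u,a_k)}{q_k(Z_k\mid u,b_k)}.$$

If $a_j=b_j$, the $j$-th factor equals $1$. So for every $j\ne i$, visibility makes $V_i$ a function of the blocks other than $Z_j$.

Code $V_i$ injectively as a number $F(Z_0,\dots,Z_K)\in[0,1]$, and fix a conditional law under which the blocks are independent. For each $j\ne i$, integrating out $Z_j$ leaves $F$ unchanged almost surely. Doing this for all $j\neq i$ in turn leaves a function of $Z_i$ alone. Since all conditional laws have the same null sets, $V_i\preceq Z_i$. ∎

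### A.5 Step 3: Deriving the Theorem

Let $Z$ be optimal, and take the splits $(V_i,N_i)$ from Lemma A.3. For any splits $(V'_i,N'_i)$,

$$\sum_{i\ge1}H(V_i)\ \le\ \sum_{i\ge1}H(Z_i)\ \le\ \sum_{i\ge1}H(V'_i).$$

The first inequality holds term by term by (H2), and the second is Lemma A.2.

Taking $V'=V$ forces $H(V_i)=H(Z_i)$ for every $i$, so $Z_i\simeq V_i$ by (H2). Changing only the $i$-th split gives $H(V_i)\le H(V_i')$, so each split is minimal. The three statements in (2) now follow from invertibility, from exactness, and from (4) with (H1), respectively.

For the converse, suppose that $Z_i\simeq V_i$ for all $i\geq1$. Replacing $Z_0$ by $(C_0,N_1,\dots,N_K)$ gives the model (3), up to recoding each block. It is optimal by Lemma A.2, since $Z_1,\dots,Z_K$ are unchanged. It is aligned with $W_{ii}=V_i$, $W_{i0}=N_i$ and all other pieces constant. This proves Theorem 3.4. ∎

### A.6 Non-Identifiability under the Original Hypotheses

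This subsection proves Proposition 3.1. In both examples, $h$ is the identity.

**Part 1.** The construction encodes the identity

$$(1+x+x^2)(1+x^3)=(1+x)(1+x^2+x^4).$$

Let $I$ be uniform on $\{0,1\}^2$. There are no temporal edges. The factors are conditionally independent, with the following laws:

- $C_1=(T,S)$, where $T$ is a bit with $P(T=1\mid I)=(1+I_1)/3$. Given $T$ and $I$, the variable $S$ takes each value $s\in\{0,\dots,T+1\}$ with probability proportional to $2^s$.
- $C_2$ is a bit with $P(C_2=1\mid I)=(1+I_2)/3$.
- The noise $C_0=E$ takes each value $e\in\{0,3\}$ with probability proportional to $2^e$.

All $5\cdot2\cdot2=20$ states have positive probability in every regime. Condition (T) holds, and the law of the factors and targets is faithful to the graph with edges $I_1\to C_1$ and $I_2\to C_2$. Optimal models exist, because there are finitely many encodings up to relabeling.

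In a split, the support of $(V_i,N_i)$ is the product of the two supports, and $V_i$ is not constant because the intervention changes the law of $C_i$. Since $5$ and $2$ are prime, $N_i$ is constant. So the minimal causal variables are $C_1$ and $C_2$ themselves.

Now recode $(S,E)$ as a pair $(B,S')$ with $B\in\{0,1\}$:

- If $T=0$, put $(B,S')=(S,E)$.
- If $T=1$, write $S+E=B+S'$ with $S'\in\{0,2,4\}$.

For each value of $T$, this is a bijection onto a product set, and it preserves the sum. So given $(T,C_2,U,I)$, the pair $(B,S')$ has probabilities proportional to $2^B2^{S'}$. Therefore $B$ is independent of $(T,S',C_2,U,I)$, with $P(B=0)=1/3$. It follows that

$$Z_0=B,\qquad Z_1=(T,S'),\qquad Z_2=C_2$$

is an exact model.

Since $P(E=0)=1/9$, we have $H(B)>H(E)$. Every optimal model thus has $H(Z_0)>H(E)$, and (4) gives

$$H(Z_1)+H(Z_2)<H(C_1)+H(C_2).$$

So one of its blocks has smaller entropy than the corresponding minimal causal variable. ∎

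**Part 2.** Let $I$ be uniform on $\{(0,0,0),(1,1,0),(0,1,1)\}$. The targets obey $I_2=I_1+I_3$, but none is a function of a single other target. Lippe et al. (2022, Appendix B.4.3) list this design as admissible. Take no observation noise, and let

$$C^{t+1}=\tfrac12C^t+I+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,\mathrm{Id}_3).$$

Condition (T) holds. The ratio $\rho_i(u)=\exp(C_i-u_i/2-1/2)$ determines $C_i$, so every variant part is equivalent to $C_i$. Optimal models exist, because the information content of Appendix A.1 takes finitely many values here.

Suppose that every optimal model had $Z_i\simeq C_i$ for all $i\ge1$. By (4), the optimal value of $H(Z_0)$ would be zero, so every exact model with constant $Z_0$ would be optimal.

Let $\nu=(1,-1,1)^\top$ and $Q=\mathrm{Id}_3-\frac23\nu\nu^\top$. The matrix $Q$ is orthogonal and fixes all three regimes, so

$$QC^{t+1}=\tfrac12QC^t+I+Q\varepsilon,\qquad Q\varepsilon\sim\mathcal N(0,\mathrm{Id}_3).$$

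Thus $(Z_1,Z_2,Z_3)=QC$ with constant $Z_0$ is exact, and hence optimal. But $Z_1=(C_1+2C_2-2C_3)/3$ is not a function of $C_1$, a contradiction. ∎
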